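\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\T{\mathcal{T}}
\def\HH{\mathcal{H}}
\def\R{\mathcal{R}}
\def\LL{\mathcal{L}}
\def\bt{\mathbf{t}}
\def\bs{\mathbf{s}}
\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\vt{\vartheta}
\begin{document}

\title{On the Information Contained in the MME in the Case of Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method of moments estimator (MME) for inhomogeneous Poisson processes is a
function of one number, the empirical moment of a weight $g$. We ask whether
another function of this number can be a better estimator, and answer for every
square integrable weight. The answer depends on the \emph{hidden moments}, the
functions whose empirical moments are determined by that of $g$. We obtain a non
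asymptotic formula for the Fisher information in the empirical moment, its local
asymptotic normality, an efficient estimator, and the exact error exponent of
tests. No local limit theorem is required. For Lipschitz weights the MME cannot
be improved. This fails under every weaker modulus of continuity, even when
Cram\'er's condition holds: a function of the MME can then be as accurate as the
maximum likelihood estimator.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62B10, 62F12, 60G55.

\noindent{\sl Key words: Poisson process, method of moments, Fisher information,
local asymptotic normality, singular distributions, Cram\'er's condition.}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent Poisson processes on an interval $\T$ with
intensity $\lambda(\vt,t)$. For a given weight $g$, the MME $\check\vt_n$ solves
the equation $m(\vt)=\bar m_n$, where
\[
m(\vt)=\int_\T g(t)\lambda(\vt,t)\,\dd t,\qquad
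\bar m_n=\frac1n\sum_{j=1}^n\int_\T g(t)\,\dd X_j(t).
\]
It is asymptotically normal \cite{DGK}: at the true value $\vt_0$,
\[
\sqrt n(\check\vt_n-\vt_0)\Longrightarrow\mathcal N(0,D^2),\qquad
D^2=\dot m(\vt_0)^{-2}\int_\T g(t)^2\lambda(\vt_0,t)\,\dd t .
\]
Chernoyarov, Dabye, Diop and Kutoyants \cite{CDDK} refined this to expansions of
the estimator, of its moments and, under a Cram\'er condition, of its
distribution function. They exploit the fact that all terms of the stochastic
expansion are powers of the single variable
$\eta_n=\sqrt n(\bar m_n-m(\vt_0))$.

Usually $D^{-2}$ is smaller than the Fisher information of one observation. The
loss may occur when the data are reduced to $\bar m_n$, or when $\bar m_n$ is
turned into an estimator. This raises the question studied here: \emph{is the
MME the best estimator that can be computed from $\bar m_n$?}

Asymptotic normality of $\eta_n$ does not decide it. If $g$ takes the values $1$
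and $\sqrt2$, then $\bar m_n$ reveals the number of events in each level set,
and the MME ignores this. We show that information of this additive kind is the
only thing that the MME can miss. Let $\HH$ be the space of functions whose
empirical moments are functions of $\bar m_n$, and let $J$ be the squared norm
of the projection of the score $\dot\lambda/\lambda$ on $\HH$. There are three
general results.

{\it Fisher information} (Theorem \ref{T1}). The information $J_n$ in $\bar m_n$
is given by an exact variational formula, and $J_n/n$ decreases to $J$.

{\it Estimation} (Theorem \ref{T2}). The laws of $\bar m_n$ are locally
asymptotically normal (LAN) with information $J$. For bounded scores the
variance $1/J$ is attained by a function of the MME.

{\it Testing} (Theorem \ref{T3}). The best error exponent of tests based on
$\bar m_n$ equals that of threshold tests based on one element of $\HH$.

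We then compute $\HH$. For Lipschitz weights $\HH=\RR g$, so $J=D^{-2}$. If the
weight is also bounded and not constant, we find the next term of $J_n$
(Theorem \ref{T4}). On the other hand, arbitrarily close to a Lipschitz weight
there is one which is H\"older of every order below 1, satisfies Cram\'er's
condition, and makes $\bar m_n$ sufficient (Theorem \ref{T5}). So the
hypotheses of \cite{CDDK} allow both extremes.

Inference from a sample mean or another summary statistic was studied in
\cite{CG}, \cite{YC}, \cite{LF}, and conditional limit theorems given a sum in
\cite{Ho}. These works rely on local Gaussian approximations to a density or to
lattice probabilities, and in that setting the answer $D^{-2}$ is the expected
one. General conditions for LAN to survive a loss of information are given in
\cite{LY}. For the shift parameter of a density, the information in a sum is
expanded in \cite{BCG}. The closest work in method is Johnson's \cite{J}, which
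treats that case through the Hoeffding decomposition, following \cite{DKS}, and
obtains monotonicity and a rate under a spectral gap assumption. The additive
equation defining $\HH$ appears in his Remark 5.5, where its smooth solutions
are observed to be linear. Continuous one-dimensional sufficient statistics were
constructed by Denny \cite{De}, while Hipp \cite{Hi} showed that locally
Lipschitz ones force an exponential family. We know of no earlier result that
identifies the information or the error exponent of a sum with an arbitrary law.

Our tool is a family of $U$-statistics that are \emph{exactly} orthogonal to all
functions of $\bar m_n$. Their linear parts turn out to be dense in the
orthogonal complement of $\HH$, and this fact replaces the local limit theorem.

\section{Method of moments estimator and hidden moments}

Let $\vt\in\Theta=(\alpha,\beta)$. All intensities are positive and integrable
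on $\T$. The superposition $Y_n=X_1+\dots+X_n$ is a Poisson process of intensity
$n\lambda$ and is a sufficient statistic. Denote its events by $t_i$ and put
\[
Y_n(f)=\sum_i f(t_i),\qquad S_n=Y_n(g)=n\bar m_n,\qquad
a_k(\vt)=\int_\T g^k\lambda(\vt,t)\,\dd t .
\]
For increasing $m$, the MME equals $m^{-1}(\bar m_n)$ if $\bar m_n\in m(\Theta)$,
and the appropriate end of $\Theta$ otherwise. Hence $\check\vt_n$ and $S_n$
determine each other with probability tending to one.

Let $\TT$ be the disjoint union of the sets $\T^k$, $k\geq0$. For
$\bt=(t_1,\ldots,t_k)$ write $\Sigma f(\bt)=f(t_1)+\dots+f(t_k)$, the empty sum
being zero. We call a measurable function $h$ a \emph{hidden moment} of $g$ if,
for some Borel function $\varphi$,
\begin{equation}\label{hid}
\Sigma h=\varphi(\Sigma g)\quad\text{Lebesgue almost everywhere on every }\T^k .
\end{equation}
Equivalently, $Y_n(h)=\varphi(S_n)$ almost surely. This property depends neither
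on $n$ nor on the intensity. The hidden moments form a linear space containing
$g$.

{\bf Example 1.} Let $g$ take the values $y_1,\ldots,y_d$, each on a set of
positive measure, as it does for binned data. Then $h$ is hidden exactly when it
equals a constant $c_i$ on $\{g=y_i\}$ and $\sum k_ic_i=0$ for all integer
vectors with $\sum k_iy_i=0$. The dimension of the space of hidden moments is
therefore the rank of $y_1,\ldots,y_d$ over $\mathbb Q$. It is 1 exactly when
the values are commensurable.

{\bf Example 2.} Let $\T=[0,1]$ and $g(t)=\sum_{j\ge1}\varepsilon_j(t)3^{-j}$,
where $\varepsilon_j(t)$ are the binary digits of $t$. The law of $g$ is a
Cantor distribution. We claim that the hidden moments are the functions $c+c'g$.

By the ergodic theorem for the doubling map on $\T^k$, the averages over $j$ of
$\exp(2\pi\ii\,3^j\Sigma g)$ converge a.e.\ to $z^k$, where
$z=\int_0^1e^{2\pi\ii g}\dd t$. Since $|z|=\prod_j\cos(\pi3^{-j})\in(0,1)$, the
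sum determines $k$. So the constants are hidden.

Conversely, let $h$ be hidden. Exchanging the $j$-th digits of two points
preserves $\Sigma g$, and hence $\Sigma h$ a.e. Therefore switching
$\varepsilon_j$ from 0 to 1 changes $h$ by a constant $c_j$. Replacing the digits
$(\varepsilon_j,\varepsilon_{j+1})=(0,1),(0,1),(0,1)$ of three points by
$(1,0),(0,0),(0,0)$ also preserves $\Sigma g$, so $c_j=3c_{j+1}$. Thus $h-3c_1g$
is unchanged when any digit is switched, and it is constant by the zero-one law.

\section{Expansion of the Fisher information}

Fix $\vt_0$ and put $\nu(\dd t)=\lambda(\vt_0,t)\dd t$ and $\Lambda=\nu(\T)$.
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$ or
$L^2(\nu^j)$. Expectations are taken under $\vt_0$ unless stated otherwise. We
use the following conditions, the last one only where it is mentioned.
\begin{description}
\item[$\LL_1$.] {\it The map $\vt\mapsto\sqrt{\lambda(\vt,\cdot)}$ is
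differentiable in $L^2(\dd t)$. Its derivative is written
$\frac12\ell_\vt\sqrt{\lambda(\vt,\cdot)}$.}
\item[$\LL_2$.] {\it The function $a_2$ is locally bounded, and
$\dot m=\int g\,\ell_\vt\,\lambda\,\dd t>0$ on $\Theta$.}
\item[$\LL_3$.] {\it The derivative $\partial_\vt\ln\lambda(\vt,t)$ exists, is
continuous in $\vt$, and is bounded on $\Theta\times\T$.}
\end{description}

Let $I_j$ be the multiple Wiener--It\^o integral with respect to $Y_n-n\nu$, and
put $\Delta_n(f)=n^{-1/2}I_1(f)$. Under $\LL_1$ the model is differentiable in
quadratic mean with score $I_1(\ell)$, where $\ell=\ell_{\vt_0}$. The score of a
statistic is the conditional expectation of the full score \cite{LY}, so the
Fisher information in $\bar m_n$ is
\[
J_n=\Ex\big(\Ex[I_1(\ell)\mid S_n]\big)^2 .
\]
Let $\HH$ be the space of hidden moments in $L^2(\nu)$. It is closed by Lemma
\ref{L1} below. Let $\ell^*$ be the projection of $\ell$ on $\HH$, and put
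$\ell^\perp=\ell-\ell^*$ and $J=\|\ell^*\|^2$. Since $g\in\HH$,
\[
D^{-2}=\frac{\langle g,\ell\rangle^2}{\|g\|^2}\leq J\leq\|\ell\|^2 ,
\]
and $J=D^{-2}$ exactly when $\ell^*$ is a multiple of $g$.

Let $M$ be the measure on $\TT$ equal to $\nu^k$ on $\T^k$. A \emph{kernel} is a
symmetric function $u\in L^2(M)$ that vanishes on $\T^k$ for large $k$. Its
\emph{marginals} are
\[
u^{[j]}(t_1,\ldots,t_j)=\sum_{k\geq j}\binom kj\int u(t_1,\ldots,t_k)\,
\nu(\dd t_{j+1})\cdots\nu(\dd t_k).
\]
In particular $u^{[0]}=\int u\,\dd M$ and
$\langle u^{[1]},f\rangle=\int u\,\Sigma f\,\dd M$. A kernel is a
\emph{relation} if
\[
\int u\,F(\Sigma g)\,\dd M=0\quad\text{for all bounded Borel functions }F .
\]
In other words, its positive and negative parts give the same distribution to
the sum $\Sigma g$. Every relation has $u^{[0]}=0$.

\begin{theorem}\label{T1}
Under $\LL_1$ and $\LL_2$, for every $n\geq1$,
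\begin{equation}\label{exact}
J_n=nJ+\inf_u\Big\{n\|\ell^\perp-u^{[1]}\|^2
+\sum_{j\geq2}\frac{j!}{n^{j-2}}\|u^{[j]}\|^2\Big\},
\end{equation}
where the infimum is over all relations. The sequence $J_n/n$ is non increasing
and converges to $J$.
\end{theorem}

For a kernel $u$ put
\[
U_n(u)=\sum_{k\geq0}n^{-k}\sum_{i_1,\ldots,i_k\ {\rm distinct}}
u(t_{i_1},\ldots,t_{i_k}).
\]
We need the Mecke formula and the chaos expansion of a $U$-statistic
\cite[Chapters 4 and 12]{LP}. For square integrable $F(Y_n)$ and symmetric $w$
they read
\begin{align}
&\Ex\,U_n(u)F(Y_n)=\int u(\bt)\,\Ex F(Y_n+\bt)\,M(\dd\bt),\label{mecke}\\
&U_n(u)=u^{[0]}+\sum_{j\geq1}n^{-j}I_j(u^{[j]}),\qquad
\Ex I_j(w)^2=j!\,n^j\|w\|^2 .\label{chaos}
\end{align}
Here $Y_n+\bt$ is $Y_n$ with the points of $\bt$ added, and the terms of the
expansion are orthogonal. Let $\R$ be the linear space of the first marginals
$u^{[1]}$ of \emph{bounded} relations.

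\begin{lemma}\label{L1}
{\rm(a)} Let $H$ be symmetric and $\nu^k$-integrable on each $\T^k$. If
$\int uH\,\dd M=0$ for all bounded relations $u$, then $H$ is a.e.\ a Borel
function of $\Sigma g$.

{\rm(b)} We have $u^{[1]}\perp\HH$ for every relation $u$, and $\HH=\R^\perp$.
Hence $\R$ is dense in $\HH^\perp$.
\end{lemma}

{\bf Proof.} (a) Restrict $M$ to $\bigcup_{k\leq K}\T^k$, where it is finite,
and let $E_K$ be the conditional expectation given $\Sigma g$. Put
$w={\rm sgn}(H-E_KH)$. Then $u=w-E_Kw$, extended by zero, is a bounded relation,
and on this finite measure space
\[
0=\int uH\,\dd M=\int w\,(H-E_KH)\,\dd M=\int|H-E_KH|\,\dd M .
\]
So $H=\varphi_K(\Sigma g)$ a.e.\ on $\T^k$ for $k\leq K$. Take
$\varphi=\limsup_K\varphi_K$ where this is finite, and $\varphi=0$ elsewhere.

(b) If $h\in\HH$, then
$\langle u^{[1]},h\rangle=\int u\,\varphi(\Sigma g)\,\dd M=0$, by truncation of
$\varphi$ and dominated convergence. If $h\perp\R$, apply (a) to $H=\Sigma h$.
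\hfill$\square$

\begin{lemma}\label{L2}
For each $n$, the variables $U_n(u)$, where $u$ is a relation, form a dense
subspace of $\{F(Y_n)\in L^2:\Ex[F(Y_n)\mid S_n]=0\}$.
\end{lemma}

{\bf Proof.} For bounded $G$, the expectation $\Ex G(S_n+\Sigma g(\bt))$ is a
bounded function of $\Sigma g(\bt)$. Hence \eqref{mecke} gives
$\Ex\,U_n(u)G(S_n)=0$.

It remains to show that a variable $F(Y_n)\in L^2$ orthogonal to all these
$U_n(u)$ is a function of $S_n$. Regard $F$ as a symmetric function on $\TT$ and
put $AF(\bt)=\int F(\bt,s)\nu(\dd s)$. Then
\[
H(\bt):=\Ex F(Y_n+\bt)=e^{-n\Lambda}\,(e^{nA}F)(\bt).
\]
Let $N=Y_n(1)$. The integral of $e^{2nA}|F|$ over $\T^k$ is at most a constant
times $\Ex|F(Y_n)|2^NN^k$, which is finite by the Cauchy--Schwarz inequality. So
$H$ is integrable on each $\T^k$, and the absolutely convergent series can be
multiplied to give $F=e^{n\Lambda}e^{-nA}H$ a.e. By \eqref{mecke} and Lemma
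\ref{L1}(a), $H$ is a function of $\Sigma g$. The same is then true of each
$A^jH$, and therefore of $F$. \hfill$\square$

Lemma \ref{L2} and \eqref{chaos} give an exact stochastic expansion. For every
relation $u$ and every $n$,
\begin{equation}\label{key}
\Ex\big[I_1(u^{[1]})\mid S_n\big]
=-\sum_{j\geq2}n^{1-j}\,\Ex\big[I_j(u^{[j]})\mid S_n\big].
\end{equation}
The variable $I_1(u^{[1]})$ is of order $\sqrt n$, whereas the right side is
bounded in $L^2$.

{\bf Proof of Theorem \ref{T1}.} The variable $I_1(\ell^*)$ is a function of
$S_n$ and is orthogonal to $I_1(\ell^\perp)$. Hence
\[
J_n=nJ+\Ex\big(\Ex[I_1(\ell^\perp)\mid S_n]\big)^2 .
\]
By Lemma \ref{L2}, the last term equals
$\inf_u\Ex\big(I_1(\ell^\perp)-nU_n(u)\big)^2$. Formula \eqref{chaos} turns this
into \eqref{exact}. After division by $n$, the expression in braces is non
increasing in $n$ and tends to $\|\ell^\perp-u^{[1]}\|^2$. This limit can be
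made arbitrarily small by Lemma \ref{L1}(b). \hfill$\square$

\section{Expansion of the likelihood ratio}

Let $P^{(n)}_\vt$ be the law of $S_n$. A loss function $w$ is assumed to be
nonnegative, even, continuous and non decreasing on $[0,\infty)$. Let
$\zeta\sim\mathcal N(0,1)$.

\begin{theorem}\label{T2}
Under $\LL_1$ and $\LL_2$, for every $v\in\RR$,
\begin{equation}\label{lan}
\ln\frac{\dd P^{(n)}_{\vt_0+v/\sqrt n}}{\dd P^{(n)}_{\vt_0}}(S_n)
=v\Delta_n(\ell^*)-\frac{v^2}2J+o_{\Pb}(1).
\end{equation}
Consequently, all estimators $\bar\vt_n$ that are functions of $\bar m_n$
satisfy
\begin{equation}\label{bound}
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\vt-\vt_0|\leq b/\sqrt n}
\Ex_\vt\, w\big(\sqrt n(\bar\vt_n-\vt)\big)\geq\Ex\, w(J^{-1/2}\zeta).
\end{equation}
If $\LL_3$ also holds, there is a function $\vt_n^*$ of the MME such that, for
every $\vt_0$,
\begin{equation}\label{eff}
\sqrt n(\vt_n^*-\vt_0)=J^{-1}\Delta_n(\ell^*)+o_{\Pb}(1).
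\end{equation}
An estimator satisfying \eqref{eff} attains \eqref{bound} for bounded $w$. The
MME itself satisfies \eqref{eff} if and only if $J=D^{-2}$.
\end{theorem}

The proof uses a conditional central limit theorem.

\begin{lemma}\label{L3}
If $f\in\HH^\perp$, the conditional law of $\Delta_n(f)$ given $S_n$ converges
weakly, in probability, to $\mathcal N(0,\|f\|^2)$.
\end{lemma}

{\bf Proof.} It suffices to prove that the conditional characteristic functions
converge in $L^1$ at each $v$. Since
$\Ex|e^{\ii v\Delta_n(f)}-e^{\ii v\Delta_n(r)}|\leq|v|\,\|f-r\|$, we may take
$f=u^{[1]}$ with $u$ a bounded relation. As in the Stein--Tikhomirov method, we
derive a differential equation for
\[
\chi(v)=\Ex\, e^{\ii v\Delta_n(f)}G(S_n),\qquad |G|\leq1 .
\]
Put $u_v=u\exp(-\ii v\,\Sigma f/\sqrt n)$. Adding $\bt$ to $Y_n$ increases
$\Delta_n(f)$ by $\Sigma f(\bt)/\sqrt n$. So \eqref{mecke} gives
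\[
\Ex\,U_n(u_v)e^{\ii v\Delta_n(f)}G(S_n)
=\int u(\bt)\,\Ex\big[e^{\ii v\Delta_n(f)}G(S_n+\Sigma g(\bt))\big]M(\dd\bt)=0 .
\]
For bounded $v$ we have $u_v=u-\ii vn^{-1/2}u\,\Sigma f+O(n^{-1})$ uniformly.
Also $\int u\,\Sigma f\,\dd M=\|f\|^2$. Hence \eqref{chaos} yields
\[
\sqrt n\,U_n(u_v)=\Delta_n(f)-\ii v\|f\|^2+O_{L^2}(n^{-1/2}).
\]
It follows that $\chi'(v)=-v\|f\|^2\chi(v)+O(n^{-1/2})$, and so
\[
\chi(v)=e^{-v^2\|f\|^2/2}\,\Ex G(S_n)+O(n^{-1/2})
\]
uniformly in $G$. Taking the supremum over $G$ gives the convergence in $L^1$.
\hfill$\square$

{\bf Proof of Theorem \ref{T2}.} By differentiability in quadratic mean, the
likelihood ratio of the complete data is
\[
Z_n=\exp\big(v\Delta_n(\ell^*)+v\Delta_n(\ell^\perp)-v^2\|\ell\|^2/2
+o_{\Pb}(1)\big).
\]
Both $Z_n$ and its limit in law have mean 1, so $(Z_n)$ is uniformly integrable.
Put $\Psi_L(x,y)=\min\{L,e^{v(x+y)-v^2\|\ell\|^2/2}\}$. Then
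\[
\lim_{L\to\infty}\limsup_{n\to\infty}
\Ex\big|Z_n-\Psi_L(\Delta_n(\ell^*),\Delta_n(\ell^\perp))\big|=0 .
\]
The function $\Psi_L$ is bounded and Lipschitz, and $\Delta_n(\ell^*)$ is a
function of $S_n$. By Lemma \ref{L3},
\[
\Ex\big[\Psi_L(\Delta_n(\ell^*),\Delta_n(\ell^\perp))\mid S_n\big]
=\bar\Psi_L(\Delta_n(\ell^*))+o_{\Pb}(1),
\]
where $\bar\Psi_L(x)=\Ex\Psi_L(x,\|\ell^\perp\|\zeta)$. As $L\to\infty$,
$\bar\Psi_L(x)\to e^{vx-v^2J/2}$ locally uniformly. The likelihood ratio of
$S_n$ is $\Ex[Z_n\mid S_n]$, so \eqref{lan} follows. Inequality \eqref{bound} is
the H\'ajek--Le Cam bound for LAN families \cite[Section 3.11]{VW}.

Now assume $\LL_3$. The spaces $L^2(\lambda(\vt,t)\dd t)$ then coincide, and so
do their subspaces $\HH$. Write $\ell^*_\vt$ and $J(\vt)$ for the projection and
its squared norm at $\vt$. Put
$q_\vt=\lambda(\vt,\cdot)/\lambda(\vt_0,\cdot)$ and $e=\ell^*_\vt-\ell^*\in\HH$.
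The equations defining the two projections give
\[
\|e\|^2=\langle(1-q_\vt)\ell^*_\vt,e\rangle+\langle q_\vt\ell_\vt-\ell,e\rangle .
\]
As $\vt\to\vt_0$, we have $q_\vt\to1$ uniformly and $q_\vt\ell_\vt\to\ell$ in
$L^2(\nu)$, while $\|\ell^*_\vt\|$ stays bounded. Hence $\ell^*_\vt\to\ell^*$
and $J(\vt)\to J$.

We use Le Cam's discretized one-step construction. Let $\tilde\vt_n$ be a point
of $\Theta\cap n^{-1/2}\mathbb Z$ nearest to $\check\vt_n$. If
$\check\vt_n\in\Theta$, put
\[
\vt_n^*=\tilde\vt_n+J(\tilde\vt_n)^{-1}W_n(\tilde\vt_n),\qquad
W_n(\vt)=\frac1nY_n(\ell^*_\vt)-\int_\T\ell^*_\vt(t)\lambda(\vt,t)\,\dd t .
\]
Otherwise put $\vt_n^*=\check\vt_n$. Each $\ell^*_\vt$ is hidden, so $\vt^*_n$
is a function of $\check\vt_n$. For non random $\vt_n=\vt_0+O(n^{-1/2})$,
\begin{align*}
\sqrt n\,W_n(\vt_n)
&=\Delta_n(\ell^*_{\vt_n})-\sqrt n\,\langle\ell^*_{\vt_n},q_{\vt_n}-1\rangle\\
&=\Delta_n(\ell^*)-\sqrt n(\vt_n-\vt_0)J+o_{\Pb}(1).
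\end{align*}
With probability arbitrarily close to one, $\tilde\vt_n$ is one of a bounded
number of such points. This proves \eqref{eff}.

By Le Cam's third lemma, \eqref{eff} gives the limit law $\mathcal N(0,1/J)$ for
the normalized error along all sequences $\vt_0+O(n^{-1/2})$. This gives
equality in \eqref{bound} for bounded $w$. The last assertion follows from
$\sqrt n(\check\vt_n-\vt_0)=\Delta_n(g)/\dot m(\vt_0)+o_{\Pb}(1)$.
\hfill$\square$

In Example 2, projecting $\ell$ on the span of $1$ and $g$ gives
\[
J=\frac{\dot\Lambda^2}{\Lambda}
+\frac{(\dot m-m\dot\Lambda/\Lambda)^2}{a_2-m^2/\Lambda},
\qquad \dot\Lambda=\langle1,\ell\rangle .
\]
So the exact value of a Cantor moment is worth two ordinary moments.

\section{Exponent of the error probabilities}

The space $\HH$ also governs large deviations. Fix $\vt_1\neq\vt_0$ and put
$q=\lambda(\vt_1,\cdot)/\lambda(\vt_0,\cdot)$. The least total error of a test
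based on $\bar m_n$ is
\[
e_n=\inf_A\big\{\Pb_{\vt_0}(S_n\in A)+\Pb_{\vt_1}(S_n\notin A)\big\},
\]
where $A$ runs over all Borel sets. Define
\[
\kappa(s,h)=\int\Big[(1-s)(1-e^{sh})+s\,q\,(1-e^{-(1-s)h})\Big]\dd\nu,\qquad
\kappa=\sup_{0<s<1,\ h\in\HH}\kappa(s,h).
\]

\begin{theorem}\label{T3}
Under $\LL_1$--$\LL_3$ we have $e_n\leq2e^{-n\kappa}$ for all $n$, and
$n^{-1}\ln e_n\to-\kappa$.
\end{theorem}

In particular, if $\HH=\RR g$, no test based on $\bar m_n$ has a better exponent
than the tests comparing $\bar m_n$ with a threshold.

{\bf Proof.} For the upper bound, let $\kappa(s,h)$ be finite and use the test
$\{Y_n(h)\geq c\}$ with
\[
c=n\int\big[e^{sh}-1-q(e^{-(1-s)h}-1)\big]\dd\nu .
\]
Apply Markov's inequality to $e^{sY_n(h)}$ under $\vt_0$ and to
$e^{-(1-s)Y_n(h)}$ under $\vt_1$. Each error is at most $e^{-n\kappa(s,h)}$.

For the lower bound, call a pair of positive functions $(\gamma_0,\gamma_1)$
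\emph{admissible} if both $\ln\gamma_i$ are bounded and
$\gamma_1-\gamma_0\in\R$. For $\tau\in[0,1]$ put
$\gamma_\tau=(1-\tau)\gamma_0+\tau\gamma_1$, and let $Q_\tau$ be the law of
$S_n$ when $Y_n$ has intensity measure $n\gamma_\tau\nu$. With $q_0=1$ and
$q_1=q$, put
\[
d_i=\int\big(\gamma_i\ln(\gamma_i/q_i)-\gamma_i+q_i\big)\,\dd\nu,\qquad i=0,1 .
\]

{\it Step 1: $Q_0$ and $Q_1$ are mutually contiguous.} Let $w$ be bounded and
symmetric, and let $p$ be even. The diagram formula \cite[Chapter 12]{LP}
expresses $\Ex I_j(w)^p$ as a sum over certain partitions of $jp$ elements
without singletons. A partition with $b$ blocks contributes at most
$\sup|w|^p(n\Lambda)^b$ in absolute value. The sum of $(n\Lambda)^b$ over all
partitions without singletons is $\Ex(N-n\Lambda)^{jp}$, where $N=Y_n(1)$.
Bernstein's inequality gives
$\|N-n\Lambda\|_{L^k}\leq C(\sqrt{kn\Lambda}+k)$. Hence
\begin{equation}\label{mom}
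\|I_j(w)\|_{L^p}\leq C\,(np)^{j/2}\sup|w|\qquad\text{for even }p\leq n+5,
\end{equation}
where $C$ depends only on $j$ and on an upper bound for $\Lambda$.

Write $\gamma_1-\gamma_0=u^{[1]}$ with $u$ a bounded relation. With respect to
$\gamma_\tau\nu$, the kernel $u/\prod_i\gamma_\tau(t_i)$ is a relation, bounded
uniformly in $\tau$. Its first marginal is
$u^{[1]}/\gamma_\tau=\partial_\tau\ln\gamma_\tau$. So the score of the family
$Q_\tau$ is given by \eqref{key}, applied to $\gamma_\tau\nu$. By \eqref{mom},
its $L^p$ norm is at most $Cp$ for even $p\leq n+5$.

For a Borel set $A$ put $z(\tau)=Q_\tau(A)+e^{-n}$ and $y=3-\ln z\in[2,n+3]$.
H\"older's inequality with an even $p\in[y,y+2]$ gives
\[
|z'|\leq Cp\,z^{1-1/p}\leq C'yz,\qquad\text{that is,}\qquad|y'|\leq C'y .
\]
The constant $C'$ does not depend on $n$ or $A$. Thus $y(0)/y(1)$ lies between
$e^{-C'}$ and $e^{C'}$. So $Q_0(A_n)\to0$ if and only if $Q_1(A_n)\to0$.

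{\it Step 2: $\liminf n^{-1}\ln e_n\geq-\max(d_0,d_1)$.} Write
$P_i=P^{(n)}_{\vt_i}$. For $\varepsilon>0$ put
\[
B_i=\Big\{\frac{\dd P_i}{\dd Q_i}<e^{-n(d_i+\varepsilon)}\Big\},\qquad
B=\Big\{\frac{\dd Q_1}{\dd Q_0}<e^{-n\varepsilon}\Big\}.
\]
Under the intensity $n\gamma_i\nu$, the log-likelihood ratio of the complete data
against $nq_i\nu$ is $nd_i+o_{\Pb}(n)$. Therefore
\[
Q_i(B_i)\leq o(1)+e^{n(d_i+\varepsilon/2)}P_i(B_i)\longrightarrow0 .
\]
Also $Q_1(B)\leq e^{-n\varepsilon}$. By Step 1, $Q_0(B_0\cup B_1\cup B)\to0$.
Integrating over the complement of this union gives
\[
e_n=\int\min(\dd P_0,\dd P_1)\geq(1-o(1))\,e^{-n(\max(d_0,d_1)+2\varepsilon)} .
\]

{\it Step 3: the infimum $\delta$ of $\max(d_0,d_1)$ over admissible pairs is at
most $\kappa$.} The admissible pairs form a convex set, and $d_0,d_1$ are
convex. By separation in $\RR^2$, there is $s\in[0,1]$ such that
$\delta\leq(1-s)d_0+sd_1$ for all admissible pairs. If $s\in\{0,1\}$, the pair
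$\gamma_0=\gamma_1=q_s$ gives $\delta=0\leq\kappa$.

Let $0<s<1$. For $r\in\R$ define a bounded function $y_r$ by
\[
e^{sy_r}-qe^{-(1-s)y_r}=r .
\]
The pair $(e^{sy_r},qe^{-(1-s)y_r})$ is admissible, and for this pair
\[
V(r):=(1-s)d_0+sd_1=s(1-s)\langle y_r,r\rangle+\kappa(s,y_r).
\]
The derivative of the integrand of $V$ with respect to the value $r(t)$ is
$s(1-s)y_r(t)$. It tends to $\pm\infty$ with $r(t)$, uniformly in $t$. Hence $V$
attains its minimum on every finite-dimensional subspace of $\R$.

Take an increasing sequence of such subspaces $\R_k$ whose union is dense in
$\R$. Let $h_k$ be the function $y_r$ at the minimizer over $\R_k$. Stationarity
gives $h_k\perp\R_k$, so
\[
\kappa(s,h_k)=\min_{\R_k}V\geq\delta\geq0 .
\]
This inequality bounds $\int e^{\min(s,1-s)|h_k|}\dd\nu$, and hence $\|h_k\|$.
A weak limit point $h$ is orthogonal to $\R$, so $h\in\HH$. The functional
$\kappa(s,\cdot)$ is concave, and upper semicontinuous by Fatou's lemma. It is
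therefore weakly upper semicontinuous, and $\kappa\geq\kappa(s,h)\geq\delta$.
\hfill$\square$

\section{Regular and irregular weights}

\subsection{Weights for which the MME is optimal}

Let $\mu$ be the image of $\nu$ under $g$. Call $g$ \emph{non singular} if some
convolution power of $\mu$ has a nonzero absolutely continuous component. This
holds if $g$ is absolutely continuous and not constant on some subinterval,
because the restriction of $\nu$ to $\{g'\neq0\}$ has an absolutely continuous
image. Constant weights are covered by Example 1.

\begin{theorem}\label{T4}
Let $\LL_1$ and $\LL_2$ hold, and let $g$ be non singular. Then $\HH=\RR g$ and
$J=D^{-2}$. If $g$ is also bounded, then
\begin{equation}\label{second}
J_n=\frac n{D^2}+\frac1{2a_2^2}\Big(\dot a_2-\frac{\dot m\,a_3}{a_2}\Big)^2+o(1).
\end{equation}
\end{theorem}

{\bf Proof.} The convolution of two bounded integrable functions is continuous.
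So some power $\mu^{*K}$ dominates a positive multiple of Lebesgue measure on an
interval $B$. By increasing $K$, we can make $B$ as long as we wish.

Let $h$ and $\varphi$ satisfy \eqref{hid}. Then
$\varphi(x+y)=\varphi(x)+\varphi(y)$ a.e.\ on $B^2$. For each small $w$ it
follows that $\varphi(x+w)-\varphi(x)=\varphi(y+w)-\varphi(y)$ for a.e.\
$x,y\in B\cap(B-w)$. This difference is thus a constant $c(w)$. The function
$c(\cdot)$ is additive near zero. It is continuous there, because translation is
continuous in measure. Hence $c(w)=cw$, and $\varphi(x)=cx+c'$ a.e.\ on $B$.

Moreover $h(t)=\varphi(g(t)+y)-\varphi(y)$ for a.e.\ $(t,y)\in\T\times B$. So
$h=cg$ a.e.\ on the set where $|g|$ is smaller than the length of $B$. This
length is arbitrary, so $\HH=\RR g$.

Now let $g$ be bounded. We first show that $\ell^\perp$ is exactly the first
marginal of a relation. Take $B$ longer than $1+2\sup|g|$, and let $B_0$ be its
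middle unit interval. Let $b$ be the bounded density of Lebesgue measure on $B$
with respect to $\mu^{*K}$. For $|z|\leq\sup|g|$ put
\[
p_z(\bs)=\mathbf 1_{B_0}(\Sigma g(\bs)-z)\,b(\Sigma g(\bs)),\qquad\bs\in\T^K .
\]
These are uniformly bounded probability densities with respect to $\nu^K$. Under
$p_z$ the sum $\Sigma g$ is uniform on $B_0+z$.

Given $f\in L^2(\nu)$, let $u$ be the symmetrization of $f(t)p_0(\bs)$ on
$\T^{K+1}$. Put $u(\bs)=-\int f(t)p_{g(t)}(\bs)\,\nu(\dd t)$ on $\T^K$, and
$u=0$ elsewhere. The two parts contribute
$\pm\int f(t)\int_{B_0}F(g(t)+y)\,\dd y\,\nu(\dd t)$ to
$\int uF(\Sigma g)\dd M$, so $u$ is a relation. Its first marginal is
$f+\mathcal Kf$, where $\mathcal K$ is an integral operator with bounded kernel
and is therefore compact.

The range of ${\rm Id}+\mathcal K$ is closed and has finite codimension. The
space of first marginals of all relations contains this range, so it is closed
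too. By Lemma \ref{L1}(b) it equals $\HH^\perp$. Thus
$\ell^\perp=\ell-\dot m g/a_2$ equals $u^{[1]}$ for some relation $u$, and
\eqref{key} gives
\[
\Ex[I_1(\ell^\perp)\mid S_n]=-n^{-1}\Ex[I_2(u^{[2]})\mid S_n]+O_{L^2}(n^{-1/2}).
\]

We claim that $n^{-1}\Ex[I_2(w)\mid S_n]\to0$ in $L^2$ for every symmetric
$w\perp g\otimes g$. By \eqref{chaos} and density, it suffices to treat
$r\otimes r$ and the symmetrization of $r\otimes g$, with $r\in\R$. For bounded
$f_1,f_2$,
\[
n^{-1}I_2(f_1\otimes f_2)=\Delta_n(f_1)\Delta_n(f_2)-\langle f_1,f_2\rangle
-n^{-1/2}\Delta_n(f_1f_2).
\]
The moments of every order of $\Delta_n(r)$ and $\eta_n=\Delta_n(g)$ are bounded
in $n$. Lemma \ref{L3} therefore gives $\Ex[\Delta_n(r)\mid S_n]\to0$ and
$\Ex[\Delta_n(r)^2\mid S_n]\to\|r\|^2$ in every $L^p$, $p<\infty$. This proves
the claim.

Only the component of $u^{[2]}$ along $g\otimes g$ remains. So, for a constant
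$c$,
\[
\Ex[I_1(\ell^\perp)\mid S_n]=c\,(\eta_n^2-a_2)+o_{L^2}(1).
\]
Multiply by $\eta_n^2-a_2$ and take expectations. In the limit,
\[
2a_2^2\,c=\langle\ell^\perp,g^2\rangle=\dot a_2-\dot m\,a_3/a_2 .
\]
Hence $J_n-nJ\to2a_2^2c^2$, which is \eqref{second}. \hfill$\square$

{\bf Example 3.} The phase model of \cite[Example 4]{CDDK} has
\[
\lambda(\vt,t)=3+2\sin(2\pi t+\vt),\qquad g(t)=\cos2\pi t,\qquad 0\le t\le1,
\]
with $0<\alpha<\beta<\pi/2$. Here $m=\sin\vt$, $a_2=\frac32$ and
$a_3=\frac34\sin\vt$. At $\vt_0=\pi/3$, formula \eqref{second} becomes
\[
J_n=\frac n6+\frac1{96}+o(1).
\]
No function of $\bar m_n$ improves on the limit variance $6$ of the MME in the
sense of \eqref{bound}. The complete data have information $3-\sqrt5$ per
observation, which corresponds to the variance $(3+\sqrt5)/4\approx1.31$.

\subsection{Weights for which the empirical moment is sufficient}

Let $\T=[0,1]$. The Cram\'er condition used in \cite{CDDK} to expand the
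distribution function is implied by
\begin{equation}\label{cramer}
\inf_{|v|>c}\int_0^1\sin^2(vg(t))\,\lambda(\vt_0,t)\,\dd t>0
\qquad\text{for all }c>0 .
\end{equation}
Integer valued weights show that it is not necessary for optimality of the MME
(Example 1). It is not sufficient either.

Let $\omega$ be a modulus of continuity with $\omega(\delta)/\delta\to\infty$ as
$\delta\to0$, for instance $\omega(\delta)=\delta\ln(e/\delta)$. Put
\[
\|f\|_\omega=\sup|f|+\sup_{t\neq s}\frac{|f(t)-f(s)|}{\omega(|t-s|)} .
\]

\begin{theorem}\label{T5}
For every Lipschitz function $g_0$ and every $\varepsilon>0$ there is a weight
$g$ with $\|g-g_0\|_\omega<\varepsilon$ and the following properties. For every
positive integrable intensity, condition \eqref{cramer} holds and $S_n$
determines $Y_n$ almost surely for all $n$. In particular $\HH=L^2(\nu)$ and
$J_n=n\|\ell\|^2$.
\end{theorem}

The construction adapts Rudin's idea \cite{Ru} of using a random choice to
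combine arithmetic independence with decay of the Fourier transform.

{\bf Proof.} Call a function \emph{simple} if it is continuous and piecewise
linear, with finitely many pieces and nonzero slopes. The image of Lebesgue
measure under a simple function has a bounded density. Note also that a sequence
tending to zero uniformly, with bounded Lipschitz constants, tends to zero in
$\|\cdot\|_\omega$. So there is a simple $g_1$ with
$\|g_1-g_0\|_\omega<\varepsilon/2$. We construct simple functions $g_j$,
$j\geq2$, and write $\psi_j(v)=\int_0^1e^{\ii vg_j}\dd t$. Each $\psi_j$
vanishes at infinity.

Given $g_{j-1}$, divide $[0,1]$ into $N$ equal cells. The \emph{core} of a cell
is the concentric interval of relative length $1-2^{-j}$. Choose $\tau_i$
uniformly in the $i$-th cell, independently for different $i$, and put
\[
y_i=g_{j-1}(\tau_i),\qquad\sigma_j=N^{-2j-2},\qquad\delta_j=\sigma_j/(8j).
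\]
On the $i$-th core let $g_j$ increase linearly from $y_i-\delta_j$ to
$y_i+\delta_j$. At the ends of the cells let $g_j=g_{j-1}$, and interpolate
linearly elsewhere. Then $g_j$ is almost surely simple. Its Lipschitz constant
is bounded uniformly in $N$ and in the $\tau_i$, and
$\sup|g_j-g_{j-1}|=O(1/N)$.

With probability tending to one as $N\to\infty$, the following two properties
hold:
\begin{align}
&\Big|\sum_ik_iy_i\Big|\geq\sigma_j\quad\text{for all }k\in\mathbb Z^N
\text{ with }0<\sum_i|k_i|\leq2j,\label{sep}\\
&\sup_{|v|\leq N/\delta_j}\Big|\frac1N\sum_ie^{\ii vy_i}-\psi_{j-1}(v)\Big|
\leq2^{-j}.\label{four}
\end{align}
For \eqref{sep}, there are at most $(2N+1)^{2j}$ vectors $k$, and each $y_i$ has
a density bounded by $O(N)$. The probability of failure is thus
$O(N^{2j+1}\sigma_j)=O(1/N)$. For \eqref{four}, the average has mean
$\psi_{j-1}(v)$, and both are Lipschitz in $v$ with constant $\sup|g_{j-1}|$. So
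it suffices to apply Hoeffding's inequality on a grid whose size is polynomial
in $N$.

Integration over the cores gives
\[
\Big|\psi_j(v)-\frac{\sin v\delta_j}{v\delta_j}\cdot
\frac1N\sum_ie^{\ii vy_i}\Big|\leq2\cdot2^{-j}.
\]
As $N\to\infty$, the product
$\psi_{j-1}(v)\big(1-\frac{\sin v\delta_j}{v\delta_j}\big)$ tends to zero
uniformly in $v$. For $|v|>N/\delta_j$, both $\psi_{j-1}(v)$ and
$\frac{\sin v\delta_j}{v\delta_j}$ tend to zero uniformly. We can therefore fix
$N\geq j$ and a realization such that $g_j$ is simple, \eqref{sep} holds, and
\[
\sup_v|\psi_j-\psi_{j-1}|\leq4\cdot2^{-j},\qquad
\|g_j-g_{j-1}\|_\omega\leq2^{-j}\min(\varepsilon,\delta_2,\ldots,\delta_{j-1}).
\]
The limit $g=\lim g_j$ satisfies $\|g-g_0\|_\omega<\varepsilon$ and
$\sup|g-g_j|\leq\delta_j$.

The function $\int_0^1e^{\ii vg}\dd t$ is the uniform limit of the $\psi_j$, so
it vanishes at infinity. The same holds for $\int e^{\ii vg}\dd\nu$. Indeed,
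$\mu$ has a density with respect to the image of Lebesgue measure under $g$, and
this density can be approximated in $L^1$ by trigonometric polynomials. So the
integral in \eqref{cramer} tends to $\Lambda/2$ as $|v|\to\infty$. It is
continuous in $v$, and it is positive for $v\neq0$ because $g$ is continuous and
not constant. This proves \eqref{cramer}.

By the Borel--Cantelli lemma, almost every $t$ lies in a core at all large
stages $j$. Hence, almost surely, for large $j$ the process $Y_n$ has at most
$j$ events and all of them lie in cores. If $k_i$ is the number of events in the
$i$-th cell, then
\[
\Big|S_n-\sum_ik_iy_i\Big|\leq2j\delta_j=\sigma_j/4 .
\]
By \eqref{sep}, $(k_i)$ is the unique minimizer of the left side among vectors of
nonnegative integers with sum at most $j$. This minimizer is a Borel function of
$S_n$. Letting $j\to\infty$ recovers all the events. \hfill$\square$

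{\bf Example 3 (continued).} Apply Theorem \ref{T5} to $g_0(t)=\cos2\pi t$ with
$\varepsilon<\frac12\cos\beta$. The new weight is bounded, the function $m$ is
smooth, and $\dot m\geq\cos\beta-2\varepsilon>0$. So all the hypotheses of
\cite{CDDK} hold. For small $\varepsilon$, the limit variance of the MME at
$\pi/3$ is as close to $6$ as we wish. Nevertheless, by Theorem \ref{T2}, a
function of this MME has limit variance $(3+\sqrt5)/4$ at every point of
$\Theta$.

\section{Discussion}

The MME makes the best use of its empirical moment exactly when the projection
of the score on the hidden moments is proportional to $g$. For Lipschitz weights
this always holds, so the whole loss of efficiency occurs in the reduction of the
data. An improvement such as the one-step estimator of \cite{DGK} must then use
more of the data than $\bar m_n$. The estimator obtained from Theorem \ref{T5}
needs the exact value of $\bar m_n$ and is not meant for computation.

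Lemma \ref{L1} holds with the same proof for vector valued weights. Applied to
$(1,g)$, it gives the limit in Theorem \ref{T1} for sums of $n$ i.i.d.\
variables. In that case the restriction of a relation to one $\T^k$ is again a
relation, and the ordinary $U$-statistic with this kernel is orthogonal to the
functions of the sum. Hoeffding's decomposition then takes the place of
\eqref{chaos}.

Two problems are left open here. One is to compute $\HH$ for further singular
laws, such as general Bernoulli convolutions. The other is to find the moment
conditions under which \eqref{second} holds for unbounded weights.

\end{document}
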